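# Half the Decibels: On the Limits of Proper Losses in ML-Based Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outage predictor for wireless resource allocation should report truthful confidence scores and also yield a low outage probability (OP). Proper loss functions, such as binary cross-entropy (BCE), are designed for the first goal. We determine how much of the second they can guarantee when a single user scans $n$ resources greedily. Let $G^*$ be the largest factor by which a predictor in the model class reduces the OP. We first show that minimizing BCE or mean squared error (MSE) can give a factor arbitrarily close to one while $G^*$ is arbitrarily large. We then show that a strictly proper power loss always gives a factor of order at least $\sqrt{G^*}$, at a threshold available in closed form. Our main result is the matching converse: no proper loss guarantees more, even if it is an arbitrary function of a mini-batch of any fixed size. Up to an additive constant, exactly half of the gain in decibels can therefore be guaranteed. If the loss is redesigned for each signal-to-noise ratio (SNR), the fraction becomes exactly $(n-1)/(2n-3)$ for $n\ge3$. Both converses hold for Rayleigh fading under Clarke's 2D model.

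## I. Introduction

Can one loss function teach a neural network both to report its outage risk truthfully and to keep a link out of outage? If not, how much reliability does truthfulness cost?

These questions arise from the study by Raina *et al.* [1] of a user who takes the first resource whose predicted outage risk is below a threshold. In their experiments, predictors trained with BCE are already well calibrated. Predictors trained with the outage loss function (OLF) of [2] are poorly calibrated and need a separate recalibration stage. The OLF is attractive nonetheless, since [2] reports OPs about two orders of magnitude below those of conventional losses in some settings. Monotone recalibration cannot lower the minimum OP [1, Theorem 2], so the choice of training loss is decisive.

A natural improvement, raised in [1], is to build calibration into training. The standard tool is a *proper* loss, under which reporting the true conditional probability is optimal. One would like a proper loss that controls the OP as well as the OLF does. We show that none exists, and we find exactly how close a proper loss can come.

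### A. Related Work

*1) Outage-based losses:* The exact OP of greedy allocation and the OLF were derived in [2], and the calibrated case was analyzed in [1]. Molaei *et al.* [3] extended the approach to allocating several resources, using a batch loss with a BCE regularizer. These works compare losses by simulation.

*2) Proper losses:* The construction of proper losses from concave functions is classical [4], and so are power-type families [5]. Different proper losses can rank imperfect forecasters differently [6], [7]. The mismatch between a general-purpose loss and a downstream decision is studied in [8], [9]. Bao and Takatsu [10] prove a square-root limit of another kind, concerning estimation error as a function of excess risk. Losses of several observations are studied in [11], from which we borrow the observation that their risk is a polynomial in the data distribution.

A single decision with fixed costs always induces a proper loss that ranks calibrated forecasters exactly [4]. Greedy allocation falls outside this principle because its best threshold depends on the whole distribution of the scores.

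*3) Threshold stopping:* With a calibrated predictor, greedy allocation is a single-threshold rule for the minimization prophet problem [12]. For costs in $[1,B]$, Li and Wu [13] show that such rules lose a factor of order $B^{(n-1)/(2n)}$ against the best of all $n$ draws. Our threshold choice in Theorem 2 balances two tail bounds much as theirs does. Our comparison, however, is between two predictors that both use the greedy rule, and our converse ranges over all loss functions. To our knowledge, no such converse was known, even for per-sample losses.

### B. Contributions

Our contributions are the following.

1. We show that BCE and MSE guarantee no positive fraction of the available outage gain in decibels.
2. We show that a strictly proper per-sample loss guarantees one half of it. The risk of this loss also certifies an OP and supplies the threshold.
3. We prove that no proper loss of any fixed batch size guarantees more than one half. No continuity or convexity is assumed.
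4. We prove that the optimal fraction is $(n-1)/(2n-3)$, for $n\ge3$, when the loss may depend on the single-resource OP, as class-weighted losses do.

Section II gives the model, and Section III states the theorems. Section IV constructs the predictors used in the converses. Section V works through two examples, and Section VI concludes. All proofs are in the Appendix.

## II. System Model

We use the system of [1], [2] with $n\ge2$ resources, and write $d=n-1$ throughout.

### A. Channel Model for a Resource

The fading processes $h_j(t)$ are independent and identically distributed across the resources $j=1,\dots,n$. The outage indicator of resource $j$ over the next $l$ samples is

$$
Y_j=\mathbf 1\Big\{\sum_{i=1}^{l}\log_2\big(1+\mathtt{SNR}\,|h_j(t+i)|^2\big)<\gamma_{th}\Big\}.
$$

We drop $j$ when possible. The single-resource OP is $P=\mathbb P[Y=1]\in(0,1)$.

Our guarantees hold for every fading law. Our converses use the *Clarke channel*, where $h$ is a stationary, circularly symmetric complex Gaussian process with autocorrelation $J_0(\xi\tau)$ at lag $\tau$. (The data generator of [1] matches this autocorrelation at lag one. We work with the model itself.) The parameters $\xi\in[0,\pi)$, $l\ge1$ and $\gamma_{th}>0$ are arbitrary and fixed. As the SNR varies, $P$ varies continuously over all of $(0,1)$.

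### B. ML-Based Greedy Allocation

A predictor $Q\in[0,1]$ is a function of the last $k$ samples of a resource. It is *calibrated* if $\mathbb E[Y\mid Q]=Q$. A post-processing of $Q$ is $r\circ Q$ for a measurable map $r:[0,1]\to[0,1]$. The post-processing $Q^c=\mathbb E[Y\mid Q]$ is always calibrated.

The user takes the first resource with $Q\le q_{th}$, or the last resource if there is none. Put

$$
s=\mathbb P[Q>q_{th}],\qquad b=\mathbb P[Y=1,\ Q\le q_{th}].
$$

Summing over the position at which the scan stops gives the system OP [2]:

$$
P_n(Q,q_{th})=Ps^d+b\,(1+s+\dots+s^{d-1}). \tag{1}
$$

In particular,

$$
Ps^d+b\ \le\ P_n(Q,q_{th})\ \le\ Ps^d+d\,b. \tag{2}
$$

We define the *outage gain* of $Q$ as

$$
G(Q)=\frac{P}{\inf_{q_{th}}P_n(Q,q_{th})}.
$$

It lies between $1$ and $P^{-d}$, since all $n$ resources fail together with probability $P^n$.

### C. Training Losses

A *loss of batch size $m$* is a measurable function $\ell(q_1,y_1,\dots,q_m,y_m)$ that is bounded below and is finite whenever all scores lie in $(0,1)$. Its *risk* $L(Q)$ is its expectation over $m$ independent copies of $(Q,Y)$. The loss may depend on $n$.

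A loss is *proper* if $L(Q)\le L(r\circ Q)$ for every calibrated $Q$ and every $r$. It is *strictly proper* if equality forces $r\circ Q=Q$ almost surely. BCE and MSE are strictly proper with $m=1$.

A *model class* $\mathcal Q$ is a set of predictors closed under post-processing. Its best gain is $G^*=\sup_{Q\in\mathcal Q}G(Q)$. We say that a loss *attains exponent $\theta$* if there is a constant $c>0$ such that

$$
G(\hat Q)\ge c\,(G^*)^{\theta} \tag{3}
$$

for every channel, every model class, and every minimizer $\hat Q$ of the risk over that class. Thus $\theta$ is the guaranteed fraction of the gain in decibels.

Exponent 1 is attainable if properness is not required. Take $m=n$, and let the loss be the label of the resource selected at threshold $1/2$. The risk of this *ideal OLF* is $P_n(Q,1/2)$. Post-processing can move any threshold to $1/2$, so every minimizer has gain $G^*$.

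## III. On the Price of Properness

### A. Main Results

We begin with BCE and MSE. Their risks are also the two metrics used to assess calibration in [1], namely the negative log-likelihood and the Brier score.

**Theorem 1.** *Let $G_0\ge1$ and $\varphi\in(0,1)$. On the Clarke channel, for all sufficiently small $P$ and a sufficiently long history, there are calibrated predictors $Q$ and $Q'$ with*

$$
G(Q)\ge G_0,\qquad G(Q')\le\frac1{1-\varphi},
$$

*such that $Q'$ has strictly smaller risk than $Q$ under both BCE and MSE.*

*Proof:* See Appendix B. ∎

Consider the class of all post-processings of two calibrated predictors $Q$ and $Q'$. If a proper loss has $L(Q')\le L(Q)$, then $Q'$ minimizes its risk over this class. Theorem 1 therefore shows that neither BCE nor MSE attains any positive exponent.

This can be repaired by penalizing confident misses more heavily. Define the *power loss*

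$$
\ell(q,y)=\frac{d\,q^{1/n}+y\,q^{-d/n}}{n}, \tag{4}
$$

with $\ell(0,0)=0$ and $\ell(0,1)=\infty$.

**Theorem 2.** *The power loss is strictly proper. On every channel, every predictor $Q$ satisfies*

$$
\inf_{q_{th}}P_n(Q,q_{th})\le2\sqrt{d\,P\,L(Q)^n}, \tag{5}
$$

$$
L(Q^c)^n\le2^d\inf_{q_{th}}P_n(Q,q_{th}). \tag{6}
$$

*If $Q$ is calibrated, the bound in (5) holds at the threshold*

$$
q_{th}=\big(P\,L(Q)^{d-1}/d\big)^{n/(2d)}.
$$

*Every risk minimizer $\hat Q$ over a model class is calibrated and satisfies*

$$
G(\hat Q)\ge\sqrt{\frac{G^*}{d\,2^{n+1}}}. \tag{7}
$$

*Proof:* See Appendix C. ∎

The threshold rule in [1] requires sufficiently many resources. The certificate (5) holds for every $n$ and needs only $P$ and the risk.

The square root in (7) might appear to be a defect of this particular loss, or of scoring samples one at a time. Our main result shows that it is unavoidable.

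**Theorem 3.** *For every $n\ge2$ and $m\ge1$ there is a constant $K=K(n,m)$ with the following property. Take any loss of batch size $m$ and any $G_0\ge1$. On the Clarke channel, for some SNR and history length, there are calibrated predictors $Q$ and $Q'$, each taking at most three values, such that*

$$
L(Q')\le L(Q),\qquad G(Q)\ge G_0,\qquad \sup_r G(r\circ Q')\le K\,G(Q)^{\theta}, \tag{8}
$$

*where $\theta=1/2$. Consequently, no proper loss attains an exponent above $1/2$.*

*Proof:* See Appendix D. ∎

Both predictors in (8) are exactly calibrated, and each is used at its own best threshold. No later post-processing of $Q'$ recovers the lost gain.

Theorem 3 asks one loss to serve at every SNR. A designer could instead measure $P$ and adapt the loss to it. The next theorem gives the exact value of doing so.

**Theorem 4.** *Let $n\ge3$ and $\theta=(n-1)/(2n-3)$.*

*(a) Let $\psi(q)=\big(q/(q+P)\big)^{1/d}$. The loss $\psi(q)+(y-q)\psi'(q)$ is strictly proper. On every channel with single-resource OP $P$, its minimizers over a model class are calibrated and satisfy*

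$$
G(\hat Q)\ge\frac{(2^{1-d}\,G^*)^{\theta}}{8+4d^2}.
$$

*(b) For every $m\ge1$ and $G_0\ge1$ there is $\bar P>0$ with the following property. Take the Clarke channel at any SNR with $P\le\bar P$, and any loss of batch size $m$, which may depend on that SNR. For some history length, there are calibrated predictors satisfying (8) with this $\theta$ and the constant $K$ of Theorem 3.*

*Proof:* See Appendix E. ∎

Table I collects the results. For the four-resource system of [1], knowing $P$ raises the guaranteed fraction from 50% to 60%.

**Table I. Largest attainable exponent in (3).**

| Loss | Exponent |
|---|---|
| BCE or MSE | $0$ |
| Best proper loss, any fixed batch size | $1/2$ |
| Best proper loss adapted to $P$, any fixed batch size, $n\ge3$ | $(n-1)/(2n-3)$ |
| Ideal OLF (improper) | $1$ |

### B. Scope of the Results

The theorems concern population risks and the worst model class, with $n$ and $m$ fixed. The converses use small $P$ and long histories, and the constants are not optimized. On a particular class a proper loss may do much better. For example, a strictly proper loss recovers the true conditional outage probability when the class contains it.

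The converses also do not rule out a search over losses. The cost-sensitive loss $y\mathbf 1\{q\le\lambda\}+\lambda\mathbf 1\{q>\lambda\}$ is proper and has risk $b+\lambda s$. With $\lambda=P(G^*)^{1/d-1}$, its minimum risk is at most $2P/G^*$ by (2). A second use of (2) gives $G(\hat Q)\ge G^*/(2^d+2d)$. This choice requires $G^*$ to be known, or to be found by repeated training.

## IV. Methodology

### A. Generating Calibrated Predictors

The risk and the gain of a calibrated predictor depend only on the distribution of its score. The next lemma lets us choose that distribution freely.

**Lemma 1.** *Consider the Clarke channel with single-resource OP $P$. Let $\mu$ be a finitely supported distribution on $(0,1)$ with mean $P$. For all sufficiently large $k$, some calibrated predictor has score distribution $\mu$.*

*Proof:* See Appendix A. ∎

### B. A Three-Level Family

Fix a small $\eta>0$. Let $Q(x,v,P)$ be a calibrated predictor that takes the values $\eta$, $v$ and $1/2$ with probabilities $1-x-w$, $x$ and $w$, where

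$$
w=\frac{P-(1-x)\eta-xv}{1/2-\eta}. \tag{9}
$$

This choice makes the mean equal to $P$. Rejecting the middle value costs about $Px^d$ in OP, and accepting it costs about $xv$. We therefore define the *level* of the triple $(x,v,P)$ as

$$
z=\min\{x^d,\ xv/P\}.
$$

We call the triple *admissible* if $x$ and $xv/P$ lie in $(0,1/2]$, $2P\le z$, and $\eta\le P^2$. Write $\bar G(Q)=\sup_rG(r\circ Q)$.

**Lemma 2.** *For an admissible triple, the predictors $Q=Q(x,v,P)$ and $Q_0=Q(0,v,P)$ are well defined, and*

$$
\frac{2^{-n}}{z}\le G(Q)\le\bar G(Q)\le\frac1z,\qquad G(Q_0)\ge\frac1{3P}.
$$

*Proof:* See Appendix A. ∎

A middle value is thus harmless if it is rare, or if it is small relative to $P$. At the geometric mean of these two situations, only half of the gain in decibels remains. The converses show that a loss cannot consistently single out this intermediate case.

### C. Evaluating an Arbitrary Loss

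For fixed $v$ and $\eta$, the pair $(Q,Y)$ has six possible values, whose probabilities are affine in $(x,P)$. Hence, for a loss of batch size $m$,

$$
f_v(x,P)=L(Q(x,v,P))-L(Q(0,v,P))=\sum_{\substack{i\ge1,\ j\ge0\\ i+j\le m}}a_{ij}(v)\,x^iP^j .
$$

The subtracted term does not depend on $v$. Define the majorant

$$
N_v(x,P)=\sum_{i,j}|a_{ij}(v)|\,x^iP^j .
$$

On polynomials of degree at most $m$ in two variables, the maximum modulus on $[1/2,1]^2$ and the sum of absolute coefficients are equivalent norms. By rescaling, there is $\kappa=\kappa(m)\in(0,1]$ such that, for all $x,P>0$,

$$
\max_{[x/2,\,x]\times[P/2,\,P]}|f_v|\ \ge\ \kappa\,N_v(x,P). \tag{10}
$$

## V. Results and Demonstration

Both examples have $n=4$ and are computed directly from (1). We allow the scores 0 and 1 here to simplify the arithmetic.

### A. Results for BCE and MSE

Table II compares two calibrated predictors with $P=0.01$. BCE and MSE both prefer the second, whose minimum OP is about 500 times larger. The power loss prefers the first.

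**Table II. Risks and minimum OP (BCE in nats).**

| Scores | BCE | MSE | Power loss | Minimum OP |
|---|---|---|---|---|
| $0.1$ with probability $0.1$, else $0$ | 0.0325 | 0.0090 | 0.056 | $1.0\times10^{-5}$ |
| $1$ with probability $0.005$, else $1/199$ | 0.0315 | 0.0050 | 0.270 | $5.0\times10^{-3}$ |

### B. A Test That Every Per-Sample Loss Fails

Each calibrated predictor in Table III outputs $v$ with probability $x$, outputs 1 with probability $P-xv$, and otherwise outputs 0.

**Table III. Two pairs of calibrated predictors.**

| $P$ | $x$ | $v$ | Minimum OP | Gain |
|---|---|---|---|---|
| $10^{-2}$ | 0.5 | $10^{-8}$ | $1.5\times10^{-8}$ | 58.2 dB |
| $10^{-2}$ | 0.05 | $10^{-4}$ | $2.2\times10^{-6}$ | 36.7 dB |
| $10^{-6}$ | 0.005 | $10^{-4}$ | $1.25\times10^{-13}$ | 69.0 dB |
| $10^{-6}$ | 0.05 | $10^{-8}$ | $1.25\times10^{-10}$ | 39.0 dB |

For any per-sample loss with $\ell(0,0)$ and $\ell(1,1)$ finite, the risk has the form

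$$
(1-P)\,\ell(0,0)+P\,\ell(1,1)+x\,\Delta(v)
$$

for some function $\Delta$. Preferring the better predictor of the first pair requires $\Delta(10^{-4})>10\,\Delta(10^{-8})$. Preferring the better one of the second pair requires $\Delta(10^{-4})<10\,\Delta(10^{-8})$.

No loss meets both requirements, and the failure costs a factor of more than 140 in OP. The borderline behavior is $\Delta(v)\propto v^{1/4}$, which explains the power $1/n$ in (4).

## VI. Conclusion

We determined how far training with a proper loss can replace the two-stage design of [1]. BCE and MSE guarantee no fraction of the available outage gain in decibels. The power loss guarantees one half, and no proper loss of fixed batch size guarantees more. Adapting the loss to the single-resource OP raises the limit only to $(n-1)/(2n-3)$. A fixed loss that guarantees the full gain must therefore sometimes reward distorting a calibrated score.

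Two questions remain open. The power loss is unbounded, and its finite-sample behavior has not been analyzed here. The optimal exponent is also unknown when the threshold may change along the scan.

## Appendix

### A. Proofs of Lemmas 1 and 2

**1) Lemma 1.** The Szegő–Kolmogorov formula [14, Sec. 5.8] states that the one-step linear prediction error of a stationary process, given its infinite past, has variance $\exp\big(\frac1{2\pi}\int_{-\pi}^{\pi}\ln S(\omega)\,d\omega\big)$. Here $S$ is the density, with respect to $d\omega/2\pi$, of the absolutely continuous part of the spectral measure.

The Clarke spectrum is supported on $[-\xi,\xi]$, so this variance is zero. Hence $Y$ is almost surely a function of the infinite past. By martingale convergence, $\Pi_k=\mathbb P[Y=1\mid\text{last }k\text{ samples}]$ tends to $Y$ almost surely.

Put $D=\mathbf 1\{\Pi_k>1/2\}$, $\alpha_0=\mathbb P[Y=1\mid D=0]$ and $\alpha_1=\mathbb P[Y=1\mid D=1]$. Then $\alpha_0\to0$ and $\alpha_1\to1$. Let $\mu$ have masses $\mu_i$ at the points $q_i$. For large $k$ we can write $q_i=\lambda_i\alpha_1+(1-\lambda_i)\alpha_0$ with $\lambda_i\in(0,1)$. Since $\mu$ has mean $P$, we have $\sum_i\mu_i\lambda_i=\mathbb P[D=1]$.

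Using randomness independent of $(D,Y)$, output $q_i$ with probability

$$
\frac{\mu_i\lambda_i}{\mathbb P[D=1]}\ \text{ if }D=1,\qquad \frac{\mu_i(1-\lambda_i)}{\mathbb P[D=0]}\ \text{ if }D=0.
$$

Then $\mathbb P[Q=q_i]=\mu_i$ and $\mathbb P[Y=1,Q=q_i]=\mu_iq_i$, as required.

The history itself supplies this randomness. By circular symmetry, the phase $U=\arg h(t)$ is uniform and independent of the rotated process $e^{-\mathrm iU}h(\cdot)$. Both $Y$ and $\Pi_k$ are functions of the rotated process, so $U$ is independent of $(D,Y)$. ∎

**2) Lemma 2.** Admissibility gives $2P\le z\le x\le1/2$. Writing $v=(xv/P)\,P/x$, we get $\eta<4P^2\le v\le1/4$. The numerator of (9) is at least $P-P^2-P/2>0$ and at most $P-\eta$. Thus $0<w\le2P\le z\le x$, and the masses form a distribution. Likewise $0<w\le2P$ when $x$ is replaced by 0.

A threshold rule applied to $r\circ Q$ either rejects the event $\{Q=v\}$, so that $s\ge x$, or accepts it, so that $b\ge xv$. By (2), its OP is at least $Pz$. Hence $\bar G(Q)\le1/z$.

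Conversely, (1) gives

$$
P_n(Q,\eta)\le P(x+w)^d+\eta\le P\,(2^dx^d+z/2),
$$

$$
P_n(Q,v)\le Pw^d+2(xv+\eta)\le P\,(2xv/P+2z).
$$

The first bound is at most $2^nPz$ if $z=x^d$, and the second is at most $2^nPz$ if $z=xv/P$. Finally, $P_n(Q_0,\eta)\le P(2P)^d+\eta\le3P^2$. ∎

### B. Proof of Theorem 1

Fix $s>0$ with $s^d\le1/(2G_0)$, and let $P$ be small. By Lemma 1, there are calibrated predictors with the following scores.

- $Q$ equals $(P-(1-s)P^2)/s$ with probability $s$, and $P^2$ otherwise.
- $Q'$ equals $1/2$ with probability $2\varphi P$, and $v=(1-\varphi)P/(1-2\varphi P)$ otherwise.

By (1), $P_n(Q,P^2)\le Ps^d+P^2$, so $G(Q)\ge G_0$ for small $P$. Every OP of $Q'$ is a convex combination of $P$ and $v$, so $G(Q')\le1/(1-\varphi)$.

The MSE risk of a calibrated predictor is $P(1-P)$ minus its variance. Since $Q\le P/s$,

$$
\operatorname{Var}Q\le P^2/s,\qquad \operatorname{Var}Q'\ge2\varphi P\,(1/2-P)^2 .
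$$

The BCE risk is the entropy of $Y$ minus the expected binary divergence of the score from $P$. Using $D_{\rm KL}(q\|P)\le(q-P)^2/(P(1-P))$, we obtain

$$
\mathbb E\,D_{\rm KL}(Q\|P)\le\frac{P}{s(1-P)},\qquad \mathbb E\,D_{\rm KL}(Q'\|P)\ge\varphi P\ln\frac1{4P}.
$$

In both comparisons the quantity for $Q'$ is larger once $P$ is small enough. ∎

### C. Proof of Theorem 2

The proof has three parts.

**1) Properness.** The loss equals $\psi(q)+(y-q)\psi'(q)$ with $\psi(q)=q^{1/n}$. If $Y$ has conditional mean $a$, the conditional risk of the report $q$ is the tangent to $\psi$ at $q$, evaluated at $a$. By strict concavity this is at least $\psi(a)$, with equality only for $q=a$. The conventions at $q=0$ preserve this statement.

The loss is therefore strictly proper. Moreover,

$$
L(Q)\ge\mathbb E\,\psi(Q^c)=L(Q^c), \tag{11}
$$

with equality only if $Q$ is calibrated. A model class contains $Q^c$ along with $Q$, so its risk minimizers are calibrated.

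**2) The bound (5).** Assume $L(Q)<\infty$. Put $X=\mathbb E[Q^{1/n}]$ and $Z=\mathbb E[YQ^{-d/n}]$, which are positive and finite. At a threshold $q>0$, Markov's inequality gives $s\le Xq^{-1/n}$ and $b\le Zq^{d/n}$. By (2),

$$
P_n(Q,q)\le PX^dq^{-d/n}+dZq^{d/n}.
$$

Choose $q^{2d/n}=PX^d/(dZ)$, noting that a threshold above 1 acts like the threshold 1. The right side becomes $2\sqrt{dPX^dZ}$. The arithmetic–geometric mean inequality gives

$$
X^dZ\le\Big(\frac{dX+Z}{n}\Big)^n=L(Q)^n,
$$

which proves (5). If $Q$ is calibrated, then $X=Z=L(Q)$, which gives the stated threshold.

**3) The bounds (6) and (7).** For an event $E$ determined by $Q$, Hölder's inequality gives

$$
\mathbb E[(Q^c)^{1/n}\mathbf 1_E]\le\mathbb P[Y=1,E]^{1/n}\,\mathbb P[E]^{d/n}.
$$

Applying this to $\{Q\le q_{th}\}$ and to its complement yields $L(Q^c)\le b^{1/n}+(Ps^d)^{1/n}$. Thus $L(Q^c)^n\le2^d(b+Ps^d)$, and (6) follows from (2).

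A minimizer has $L(\hat Q)\le L(Q^c)$ for all $Q\in\mathcal Q$, so $L(\hat Q)^n\le2^dP/G^*$. Substituting in (5) gives (7). ∎

### D. Proof of Theorem 3

With $\kappa$ from (10), set

$$
\delta=\kappa/2,\qquad K=2^{n+1}(4/\delta)^d,\qquad z_0=2^{-n-1}/G_0 .
$$

Suppose that no pair satisfies (8). By Lemma 1, the following then holds for the predictors of Section IV-B, whatever the choice of $\eta$.

> **(H)** If $Q$ and $Q'$ have the same mean $P$, $G(Q)\ge G_0$ and $\bar G(Q')\le K\,G(Q)^\theta$, then $L(Q')>L(Q)$.

We derive a contradiction in three parts. The first is valid for every $\theta\in[1/2,1]$.

**1) Comparing majorants.**

**Lemma 3.** *Assume (H). Let $(x,v,P)$ and $(x',v',P)$ have levels $z$ and $z'$, and let $x$, $x'$, $xv/P$ and $x'v'/P$ lie in $(0,1/4]$. Suppose that*

$$
z\le z_0,\qquad Kz'\ge2^{n+1}z^\theta,\qquad P\le4^{-n}\min\{z,z'\}^2,\qquad\eta\le P^2/4 .
$$

*Then $0<N_v(x,P)\le N_{v'}(x',P)/\kappa$.*

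*Proof:* Let $(\tilde x,\tilde P)$ attain the maximum in (10). Put

$$
Q_0=Q(0,v,\tilde P),\qquad Q_1=Q(\tilde x,v,\tilde P),\qquad Q_2=Q(x',v',\tilde P).
$$

The level of $Q_1$ lies in $[2^{-d}z,2z]$, and the level of $Q_2$ is at least $z'$. The hypotheses make both triples admissible. By Lemma 2,

$$
G(Q_1)\ge\frac{2^{-n-1}}{z}\ge G_0,\qquad \bar G(Q_2)\le\frac1{z'}\le\frac{K\,2^{-n-1}}{z^{\theta}}\le K\,G(Q_1)^\theta .
$$

So (H) gives $L(Q_2)>L(Q_1)$. Lemma 2 also gives

$$
G(Q_0)\ge\frac1{3P}\ge\Big(\frac{2^d}{z}\Big)^2\ge\bar G(Q_1)^2\ge G_0 .
$$

Since $K\ge1$ and $\theta\ge1/2$, (H) gives $L(Q_1)>L(Q_0)$. Therefore

$$
0<f_v(\tilde x,\tilde P)<f_{v'}(x',\tilde P)\le N_{v'}(x',P).
$$

In particular $f_v$ is not the zero polynomial, so $N_v(x,P)>0$. The upper bound follows from (10). ∎

**2) A ladder of SNRs.** Now let $\theta=1/2$ and $\varepsilon=z_0$. Choose an integer $J\ge2$ with

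$$
4^{J-1}>\kappa^{-2}\varepsilon^{-nm}. \tag{12}
$$

For $0\le j\le J$, define

$$
p_j=4^{-n}(\delta\varepsilon^2/4)^{2d}\,\varepsilon^{nj},\qquad v_j=p_j\,\varepsilon^{d-1},
$$

and take $\eta=p_J^2/4$. We use the following triples.

| Triple | Range | Value of $xv/P$ | Level |
|---|---|---|---|
| $T_j=(\delta\varepsilon/4,\ v_j,\ p_j)$ | $0\le j\le J$ | $\delta\varepsilon^d/4$ | $(\delta\varepsilon/4)^d$ |
| $T_j^+=(\varepsilon^2/4,\ v_j,\ p_{j+1})$ | $0\le j<J$ | $1/4$ | at most $\varepsilon^{2d}$ |
| $T_j^-=(1/4,\ v_j,\ p_{j-1})$ | $0<j\le J$ | $\varepsilon^{2d}/4$ | at most $\varepsilon^{2d}$ |

All these levels are at least $(\delta\varepsilon^2/4)^d$, and $K(\delta\varepsilon/4)^d=2^{n+1}(\varepsilon^{2d})^{1/2}$. Lemma 3 therefore applies to the pairs $(T_j^+,T_{j+1})$ and $(T_j^-,T_{j-1})$.

Write $N(T)=N_v(x,P)$ for $T=(x,v,P)$, and put $\phi_j=N(T_j)$. We obtain

$$
0<N(T_j^+)\le\phi_{j+1}/\kappa,\qquad 0<N(T_j^-)\le\phi_{j-1}/\kappa . \tag{13}
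$$

In particular every $\phi_j$ is positive. Let $\rho_j=\phi_{j+1}/\phi_j$ for $0\le j<J$.

**3) The contradiction.** The polynomial $N_{v_j}$ has nonnegative coefficients and degree at most $m$. Hence $N(T_j^-)\ge\phi_j$ and $N(T_j^+)\ge\varepsilon^{nm}\phi_j$. With (13), this gives

$$
\kappa\,\varepsilon^{nm}\le\rho_j\le1/\kappa\qquad(0\le j<J). \tag{14}
$$

Every monomial of $N_{v_j}$ contains $x$, so $\phi_j\le\delta\,N_{v_j}(\varepsilon/4,p_j)$. The point $(\varepsilon/4,p_j)$ is the coordinatewise geometric mean of $(\varepsilon^2/4,p_{j+1})$ and $(1/4,p_{j-1})$. For $0<j<J$, the Cauchy–Schwarz inequality and (13) therefore give

$$
\phi_j^2\le\delta^2\,N(T_j^+)\,N(T_j^-)\le\tfrac14\,\phi_{j+1}\phi_{j-1}.
$$

Thus $\rho_j\ge4\rho_{j-1}$, and so $\rho_{J-1}\ge4^{J-1}\rho_0$. This contradicts (12) and (14), which proves (8).

Finally, suppose that a proper loss attains an exponent $\theta'>1/2$. The predictor $Q'$ in (8) minimizes its risk over all post-processings of $Q$ and $Q'$. Hence $c\,G(Q)^{\theta'}\le K\,G(Q)^{1/2}$, which is impossible for large $G_0$. ∎

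### E. Proof of Theorem 4

Here $d\ge2$ and $\theta=d/(2d-1)$.

**1) Part (a).** The function $\psi$ is increasing and strictly concave. We use the conventions of (4) at $q=0$. Strict properness, (11) and the calibration of minimizers then follow as in Appendix C. In particular, $\Lambda=L(\hat Q)=\mathbb E\,\psi(\hat Q)$ lies in $(0,1)$.

Since $q\psi'(q)\le\psi(q)/d$, the loss is at least $(1-1/d)\psi(q)+y\psi'(q)$. For $\tau\in(0,1]$,

$$
\psi(\tau P)\ge(\tau/2)^{1/d},\qquad\psi'(\tau P)\ge\frac{\tau^{1/d-1}}{4dP}.
$$

Apply Markov's inequality to $\hat Q$ at the threshold $\tau P$, and use $(1-1/d)^d\ge1/4$. This gives $s^d\le8\Lambda^d/\tau$ and $b/P\le4d\Lambda\tau^{1-1/d}$. With $\tau=\Lambda^{(d-1)\theta}$, (2) yields

$$
1/G(\hat Q)\le(8+4d^2)\,\Lambda^{d\theta}. \tag{15}
$$

Now take any $Q\in\mathcal Q$ and any threshold, with the corresponding $s$ and $b$. Since $\psi(q)\le\min\{1,(q/P)^{1/d}\}$, Jensen's inequality gives

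$$
\Lambda\le L(Q^c)\le s+(b/P)^{1/d}.
$$

Hence $\Lambda^d\le2^{d-1}(s^d+b/P)$. By (2), $\Lambda^d\le2^{d-1}/G^*$, and (15) proves part (a).

**2) Part (b): a limiting loss.** Keep $\kappa$, $\delta$, $K$ and $z_0$ from Appendix D. Suppose the claim fails for some $m$ and $G_0$. Then there are values $P^{(\nu)}\to0$ and losses $\ell^{(\nu)}$ such that (H) holds for $\ell^{(\nu)}$ at the single mean $P=P^{(\nu)}$. Take $\eta=P^2/4$.

With $P$ fixed, regard $f_v$ as a polynomial in $x$ alone, and form its majorant from the coefficients of this one-variable polynomial. Inequality (10) holds for this majorant with the maximum taken over $[x/2,x]$ only. The proof of Lemma 3 then applies with $\tilde P=P$, and uses (H) only at this $P$.

Define

$$
\varepsilon_0=z_0,\qquad\varepsilon_{j+1}=\varepsilon_j^{(2d-1)/(d-1)},\qquad\tau_j=\varepsilon_j^{d-1}.
$$

Then $\tau_{j+1}=\varepsilon_j^d\tau_j$ and $\tau_{j+1}^\theta=\varepsilon_j^d$.

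Let $N_j^{(\nu)}(x)$ be the majorant for $v=\tau_jP^{(\nu)}$. The corresponding level $\zeta_j(x)=\min\{x^d,x\tau_j\}$ does not depend on $\nu$, and it is at most $z_0$ for $x\le1/4$. For fixed indices $i,j$ and fixed $x,x'\in(0,1/4]$, Lemma 3 gives, for all large $\nu$,

$$
K\zeta_j(x')\ge2^{n+1}\zeta_i(x)^\theta\ \Longrightarrow\ 0<N_i^{(\nu)}(x)\le N_j^{(\nu)}(x')/\kappa . \tag{16}
$$

Take $j=0$, $x'=1/4$ and $x$ small. Then (16) shows that $N_0^{(\nu)}(1/4)>0$ for large $\nu$. It also shows that, for each $i$, the coefficients of $N_i^{(\nu)}/N_0^{(\nu)}(1/4)$ are bounded in $\nu$.

Along a diagonal subsequence, these normalized polynomials converge to polynomials $N_i$ with nonnegative coefficients and no constant term. The limits satisfy $N_0(1/4)=1$ and inherit the upper bound in (16).

**3) Part (b): the contradiction.** Let $e\ge1$ be the lowest power of $x$ that occurs in any $N_i$, and suppose that it occurs in $N_{i^*}$. There is then $a>0$ such that, for all $\lambda\in(0,1]$ and all $j$,

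$$
N_{i^*}(\lambda/4)\ge a\lambda^e,\qquad N_j(\lambda/4)\le\lambda^eN_j(1/4).
$$

Put $u_j=\tau_j^{-e/d}N_j(1/4)$. For $x'=\delta\varepsilon_j/4$ we have $K\zeta_j(x')=2^{n+1}\tau_{j+1}^\theta$. Both $\zeta_{j+1}(1/4)$ and $\zeta_{i^*}(\tau_{j+1}^{1/d}/4)$ are at most $\tau_{j+1}$. Applying the limiting form of (16) to each gives

$$
\max\{u_{j+1},a\}\,\tau_{j+1}^{e/d}\ \le\ \frac{N_j(\delta\varepsilon_j/4)}{\kappa}\ \le\ \frac{\delta^e}{\kappa}\,\varepsilon_j^e\,\tau_j^{e/d}\,u_j\ \le\ \frac12\,\tau_{j+1}^{e/d}\,u_j .
$$

Thus $2a\le u_j\le2^{-j}u_0$ for every $j$, which is impossible. ∎
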